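# On the implicit programming approach with Hölder localizations: sharp Sobolev regularity of equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract:** Outrata and Červinka suggested studying implicit programming when the solution map has only a Hölder localization. We do so for generalized equations with a semialgebraic multivalued part and a single-valued part of class $C^k$. We assume that the controls enter with a surjective derivative, or that the Hölder property extends to right-hand side perturbations. If the Hölder exponent is $\alpha\in(0,1)$ and $k>1/\alpha$, then the localization is absolutely continuous on segments and belongs locally to $W^{1,p}$ for all $p<1/(1-\alpha)$. No monotonicity or nonsingularity in the state is needed. The conclusion can fail for $k<1/\alpha$ and for $p=1/(1-\alpha)$. Within this class, with common constants, uniform convergence of equilibria implies $L^1$ convergence of their derivatives at a power rate. For a compact convex control set and convex state constraints, we deduce a polynomial bound for a sampled gradient method applied to the penalized program.

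**Keywords:** equilibrium constraints, implicit programming, Hölder localization, Sobolev regularity, semialgebraic set, exact penalization.

## 1. Introduction

This paper concerns the mathematical program with equilibrium constraints

$$
\begin{aligned}
&\text{minimize } f(x,y)\\
&\text{subject to } y\in S(x),\quad x\in\omega,\quad y\in\Xi,
\end{aligned}\tag{1}
$$

with control $x\in\mathbb R^n$ and state $y\in\mathbb R^m$. Our basic model of the solution map is

$$
S(x)=\{y\mid 0\in F(x,y)+Q(y)\},\tag{2}
$$

where $F$ is smooth and $Q$ has a semialgebraic graph. With $Q=N_\Gamma$, this covers variational inequalities over polyhedra, second-order cones and semidefinite cones.

The implicit programming (ImP) approach eliminates $y$ by means of a single-valued Lipschitz localization $s$ of $S$, see Luo, Pang and Ralph (1996) and Outrata, Kočvara and Zowe (1998). Its recent extension by Gfrerer, Kočvara and Outrata (2024) also works with a locally Lipschitz reduced objective. Outrata and Červinka (2009), Remark 1, following a referee, proposed to require only that $s$ be Hölder. They expected this weaker hypothesis to retain much structure, and noted that bundle methods no longer apply directly.

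Hölder localizations arise from degenerate operators, such as power laws, and from moving constraints with linearly dependent gradients, see Robinson (1982), Gfrerer (1987) and Mestres, Allibhoy and Cortés (2023). For uniformly convex lower-level problems, Wu, Gong, Hao and Liu (2026) obtain a differentiable reduced objective under additional assumptions. In general, however, a Hölder function may have no derivative anywhere. It may also, like the Cantor function, have derivatives almost everywhere that do not account for its increments. In either case gradients cannot be relied upon to produce descent.

For semialgebraic or analytic $F$ this does not happen, because $s$ is then piecewise smooth and monotone along segments. For merely smooth data, $s$ may have infinitely many singularities on one segment. The closest results we know concern a single polynomial equation. Ghisi and Gobbino (2013) treated radicals. Parusiński and Rainer (2018) proved that continuous roots of a monic polynomial of degree $d$, with $C^{d-1,1}$ coefficients on an interval, belong to $W^{1,p}$ for $p<d/(d-1)$. Parusiński and Rainer (2024) added continuous dependence on the coefficients in these norms.

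Our aim is to prove a theorem of this kind for equilibria. In its simplest form it reads as follows.

> *Let $S$ be given by (2), let $\nabla_xF(\hat x,\hat y)$ be surjective, and let $S$ have a localization $s$ around $(\hat x,\hat y)$ with Hölder exponent $\alpha\in(0,1)$. If $F$ is of class $C^k$ with $k>1/\alpha$, then $s\in W^{1,p}$ near $\hat x$ for every $p<1/(1-\alpha)$.*

The assertion is false for $k<1/\alpha$. For rational $\alpha$ it is also false at $p=1/(1-\alpha)$. We leave the case $k=1/\alpha$ open.

Two classical ideas enter the proof. Replacing smooth data by Taylor polynomials in order to use semialgebraic bounds goes back to Yomdin (1983). Summing the variations of successive approximations was used for rational functions by Dolzhenko (1962). These ideas lead to absolute continuity. The sharp exponent requires a further argument, which counts the places where the slope of $s$ changes abruptly.

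Section 2 contains the main statements and the counterexamples. Absolute continuity is proved in Section 3 and the sharp exponent in Section 4. Section 5 returns to problem (1).

We write $\mathbb B$ for the closed unit ball, $d_\Omega$ for the distance to $\Omega$, and $P_\Omega$, $N_\Omega$ for the projection onto and the normal cone to a convex set $\Omega$. The total variation is denoted by $\operatorname{Var}$. A *localization* of $S$ around $(\hat x,\hat y)$ is a function $s$ with $s(\hat x)=\hat y$ and $S(x)\cap\mathcal Q=\{s(x)\}$ for $x$ near $\hat x$, where $\mathcal Q$ is a neighborhood of $\hat y$. For real $k>1$, a map is *of class $C^k$* if its derivatives of order $j=\lceil k\rceil-1$ are locally Hölder with exponent $k-j$. Single points count as intervals.

We need two standard facts, see van den Dries (1998), Chapters 2, 3 and 6.

**(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A multifunction with semialgebraic graph has a semialgebraic selection on its domain.

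**(S2)** Let $g(w,t)$ be a real semialgebraic function on a subset of $\mathbb R^N\times\mathbb R$. For each $w$, the domain of $g(w,\cdot)$ splits into intervals on which $g(w,\cdot)$ is monotone. The number of intervals is bounded independently of $w$.

## 2. Analysis of the Hölder ImP-hypothesis

We write the equilibrium constraint as

$$
\Phi(x,y)\in\Sigma,\tag{3}
$$

where $\Phi[\mathbb R^n\times\mathbb R^m\to\mathbb R^l]$ and $\Sigma$ is semialgebraic. For (2) we take $\Phi=(y,-F)$ and $\Sigma=\operatorname{Gph}Q$.

The form (3) also covers moving constraints,

$$
0\in F(x,y)+\nabla_yq(x,y)^\top N_\Lambda(q(x,y)),\tag{4}
$$

with $\Lambda$ closed, convex and semialgebraic. Here $\Phi=(F,q,\nabla_yq)$ and $\Sigma=\{(a,b,J)\mid 0\in a+J^\top N_\Lambda(b)\}$.

Fix $\Sigma$, $\alpha\in(0,1)$ and $k>1$. Let $s$ be continuous on $\mathcal P\subset\mathbb R^n$, with $\Phi(x,s(x))\in\Sigma$. We call $(\Phi,s)$ *admissible with constant* $H\ge1$ if the following conditions hold for each $x\in\mathcal P$.

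**(A1)** If $|y-s(x)|\le1/H$, then $|y-s(x)|\le H\,d_\Sigma(\Phi(x,y))^\alpha$.

**(A2)** On the ball of radius $1/H$ around $z=(x,s(x))$, the map $\Phi$ is $H$-Lipschitz and satisfies $|\Phi(z')-P_x(z')|\le H|z'-z|^k$ for some polynomial map $P_x$ of degree less than $k$.

**PROPOSITION 1** *Let $F$ be of class $C^k$, and let one of the following hold.*

*(a) $S$ is given by (2), $\nabla_xF(\hat x,\hat y)$ is surjective, and $S$ has an $\alpha$-Hölder localization around $(\hat x,\hat y)$.*

*(b) $S$ is given by (2), and $(x,v)\mapsto\{y\mid v\in F(x,y)+Q(y)\}$ has an $\alpha$-Hölder localization around $(\hat x,0,\hat y)$.*

*(c) $S$ is given by (4), $q$ is of class $C^{k+1}$, and no nonzero $\lambda\in N_\Lambda(q(\hat x,\hat y))$ satisfies $\nabla_yq(\hat x,\hat y)^\top\lambda=0$. Moreover,*

$$
(x,v,u)\mapsto\{y\mid v\in F(x,y)+\nabla_yq(x,y)^\top N_\Lambda(q(x,y)+u)\}
$$

*has an $\alpha$-Hölder localization around $(\hat x,0,0,\hat y)$.*

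*Then $\Phi$ and the localization $s$ of $S$ form an admissible pair on a ball around $\hat x$.*

*Proof.* Taylor's theorem gives (A2). For (A1), take $(x,y)$ near $(\hat x,\hat y)$ and a small $\tau>d_\Sigma(\Phi(x,y))$.

In cases (a) and (b) there is $(y',z)\in\operatorname{Gph}Q$ such that $|y'-y|\le\tau$ and $v:=F(x,y')+z$ satisfies $|v|\le C\tau$. In case (b), $y'$ is the value of the perturbed localization at $(x,v)$. In case (a), the implicit function theorem provides $x'$ with $F(x',y')=-z$ and $|x'-x|\le C\tau$, so that $y'=s(x')$.

In case (c), choose $(a,b,J)\in\Sigma$ within $\tau$ of $\Phi(x,y)$, and $\lambda\in N_\Lambda(b)$ with $a+J^\top\lambda=0$. These multipliers are locally bounded, since otherwise a normalized limit would violate the qualification condition. Hence $y$ solves the perturbed system with $u=b-q$ and $v=F-a+(\nabla_yq-J)^\top\lambda$. Both have norm at most $C\tau$.

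In all cases $|y-s(x)|\le C\tau^\alpha$. Now let $\tau\downarrow d_\Sigma(\Phi(x,y))$. ∎

**THEOREM 1** *Let $\Sigma$ be semialgebraic, $0<\alpha<1$ and $k>1/\alpha$. Let $(\Phi,s)$ be admissible with constant $H$ on an open set $\mathcal P$, and let $\mathcal K\subset\mathcal P$ be compact and convex.*

*(i) The map $s$ is absolutely continuous on every segment $T\subset\mathcal K$. If $e$ is the unit direction of $T$ and $1\le p<1/(1-\alpha)$, then*

$$
\int_T|\partial_es|^p\le C.
$$

*In particular, $s\in W^{1,p}_{\rm loc}(\mathcal P)$.*

*(ii) Let $(\tilde\Phi,\tilde s)$ be another admissible pair on $\mathcal P$ with the same $\Sigma,k,\alpha,H$. If $0<\nu<1-1/(\alpha k)$, then*

$$
\int_T|\partial_e(s-\tilde s)|+\int_{\mathcal K}|\nabla s-\nabla\tilde s|\le C\sup_{\mathcal P}|s-\tilde s|^\nu .
$$

*The constants depend only on $\Sigma,m,k,\alpha,H,\mathcal K,\mathcal P$ and on $p$ or $\nu$.*

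*Proof.* Call an admissible pair on $[0,1]$ an *admissible path*. Prolong $T$ at both ends by a fixed length, small enough to stay in $\mathcal P$, and parametrize it affinely over $[0,1]$. The length of the prolonged segment is bounded above and below, so we obtain an admissible path with a constant independent of $T$. Propositions 2 and 3 below give the estimates on $T$. The rest follows from Fubini's theorem and the characterization of Sobolev functions by absolute continuity on lines. ∎

Together with Proposition 1, this gives the announced result.

**THEOREM 2** *Let $0<\alpha<1$, let $F$ be of class $C^k$ with $k>1/\alpha$, and assume (a), (b) or (c) of Proposition 1. Then, near $\hat x$, the localization $s$ is absolutely continuous on every segment and belongs to $W^{1,p}$ for all $1\le p<1/(1-\alpha)$.*

The next three examples show the limits of these statements.

**EXAMPLE 1** (the exponents). For rational $\alpha$, take $F=-x$ and $Q(y)=\operatorname{sign}(y)|y|^{1/\alpha}$. Then $s(x)=\operatorname{sign}(x)|x|^\alpha$, and $s'\notin L^{1/(1-\alpha)}$ near $0$. If $\alpha=1/d$ for an integer $d$, the same failure occurs for $0\in y^d-x+N_{\mathbb R_+}(y)$.

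In the latter model, replace $x$ by $\rho^k\sin^2(x/\rho)$ and compare with the data obtained by replacing $x$ by $0$. These pairs are admissible with a constant independent of $\rho\in(0,1]$. The difference of the solutions has supremum $\rho^{\alpha k}$, and its variation on $[0,1]$ is of order $\rho^{\alpha k-1}$. Thus Theorem 1(ii) fails for $\nu>1-1/(\alpha k)$.

**EXAMPLE 2** (the smoothness). Let $1<k<1/\alpha$. Construct a Cantor set $E\subset[0,1]$ by removing, at step $j$, a middle gap of length $2^{-j}(j+1)^{-2}$ from each remaining interval. Then $E$ has positive measure near each of its points. Put $\varphi(0)=0$, $\varphi'=0$ on $E$, and

$$
\varphi'(y)=\left(\frac{(y-a)(b-y)}{b-a}\right)^{k-1}\quad\text{on each gap }(a,b).
$$

On the gaps, $|\varphi^{(j)}|\le C_jd_E^{\,k-j}$ for $j\ge1$, so $\varphi$ is of class $C^k$.

Consider an interval of length $h$ in $[0,1]$. Either its middle third misses $E$, or the interval contains a gap of length at least $ch/\log^2(2/h)$. In both cases $\varphi$ increases on it by at least

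$$
c\,\bigl(h/\log^2(2/h)\bigr)^k\ge c'h^{1/\alpha}.
$$

Hence $F=\varphi(y)-x$ and $Q=0$ satisfy (a) at every $\hat y\in E\cap(0,1)$, with $\hat x=\varphi(\hat y)$. But $s=\varphi^{-1}$ maps the null set $\varphi(E)$ onto $E$, so it is not absolutely continuous near $\hat x$.

**EXAMPLE 3** (the perturbations). Every closed set is the zero set of a $C^\infty$ function. In particular, a nowhere differentiable Hölder function is the solution map of a $C^\infty$ equation. Thus the surjectivity in (a) cannot simply be omitted.

**REMARK 1** Let $\Psi$ be semialgebraic and locally $\alpha$-Hölder, and let $a$ be of class $C^k$ with $k>1/\alpha$. Then $s=\Psi\circ a$ is locally admissible for $\Phi=(a(x),y)$ and $\Sigma=\operatorname{Gph}\Psi$, so Theorem 1 applies to it.

For instance, let $\Psi$ list the ordered real parts and the ordered imaginary parts of the roots of a monic polynomial of degree $d$, so that $\alpha=1/d$. The oscillation of a continuous root on an interval is at most the sum of the oscillations of these $2d$ functions. We thus recover the range $p<d/(d-1)$ of Parusiński and Rainer (2018) for every $k>d$. Their theorem also covers $k=d$.

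## 3. Absolute continuity of equilibria

In this section and the next, $(\Phi,s)$ is an admissible path and $\zeta:=\alpha k>1$. We use maximum norms, which only changes $H$. The constants $C,c>0$ depend only on $\Sigma,m,k,\alpha,H$ and on the auxiliary parameters $p,\nu,\kappa,\eta$.

We first observe that

$$
|s(t')-s(t)|\le C|t'-t|^\alpha.\tag{5}
$$

Indeed, while $(t',s(t'))$ remains in the ball of (A2) around $(t,s(t))$, we have $d_\Sigma(\Phi(t,s(t')))\le H|t'-t|$. Condition (A1) then gives (5). By continuity, the path cannot leave this ball before a time depending only on $H$ and $\alpha$.

Call $I\subset[0,1]$ a *$\rho$-interval* if it is an interval and $\{(t,s(t))\mid t\in I\}$ has diameter at most $\rho$. Let $N(\rho)$ be the least number of $\rho$-intervals in a partition of $[0,1]$.

**LEMMA 1** *There is a semialgebraic map $\sigma(w,t)$, depending only on $\Sigma,m,k$, with the following property. For every $\rho$-interval $I$ with $\rho\le1/(2H)$, some $w$ satisfies $|s(t)-\sigma(w,t)|\le C\rho^\zeta$ on $I$.*

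*Proof.* Let $w=(P,y_0,\rho,\tau)$, where $P$ is a polynomial map of degree less than $k$. By (S1), choose a semialgebraic selection

$$
\sigma(w,t)\in\{y\mid |y-y_0|\le\rho,\ d_\Sigma(P(t,y))\le\tau\},
$$

and put $\sigma=0$ where this set is empty.

Given $I$, pick $t_0\in I$ and take $w=(P_{t_0},s(t_0),\rho,H\rho^k)$. For $t\in I$ the set contains $s(t)$, by (A2). Each of its elements satisfies $|y-s(t)|\le2\rho$ and $d_\Sigma(\Phi(t,y))\le2H\rho^k$. Now apply (A1). ∎

**LEMMA 2** *For every $\kappa>0$ one has $N(\rho)\le C\rho^{-1-\kappa}$ on $(0,1]$.*

*Proof.* Let $I$ be a $\rho$-interval with $\rho$ small, and take $w$ from Lemma 1. The coordinates of $(t,\sigma(w,t))$ oscillate on $I$ by at most $C\rho$. By (S2), they are monotone on each of at most $C$ subintervals. We can therefore cut $I$ into at most $C_1\rho^{1-\zeta}$ intervals on which they oscillate by at most $\rho^\zeta$. These are $\rho'$-intervals for $\rho':=C_2\rho^\zeta$. Consequently,

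$$
(\rho')^{1+\kappa}N(\rho')\le\bigl[C_1C_2^{1+\kappa}\rho^{\kappa(\zeta-1)}\bigr]\,\rho^{1+\kappa}N(\rho).
$$

Fix $\rho_0$ so small that, for $\rho\le\rho_0$, the bracket is at most $1$ and $\rho'\le\rho/2$. Every number in $(0,\rho_0]$ arises from one in $[C_2\rho_0^\zeta,\rho_0]$ by finitely many applications of $\rho\mapsto\rho'$. On $[C_2\rho_0^\zeta,1]$, the function $N$ is bounded by (5). ∎

For $h=2^{-j}$, let $D_h$ be the derivative of the piecewise linear interpolant of $s$ on the grid $h\mathbb Z\cap[0,1]$.

**PROPOSITION 2** *Let $0<\nu<1-1/\zeta$. Two admissible paths with the same $\Sigma,k,\alpha,H$ satisfy*

$$
\operatorname{Var}(s-\tilde s)\le C\|s-\tilde s\|_\infty^\nu.\tag{6}
$$

*Moreover,*

$$
\|D_h-D_{2h}\|_1\le Ch^{\alpha\nu},\tag{7}
$$

*$s$ is absolutely continuous, $D_h\to s'$ in $L^1$, and $\|s'\|_1\le C$.*

*Proof.* Define $\kappa>0$ by $\zeta\nu=\zeta-1-\kappa$. For $\rho\le1/(2H)$, Lemmas 1 and 2 give a function $s_\rho$ with $\|s-s_\rho\|_\infty\le C\rho^\zeta$. It consists of at most $C\rho^{-1-\kappa}$ pieces of the form $\sigma(w,\cdot)$, and need not be continuous.

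Apply (S2) to the coordinates of $\sigma(w,t)-\sigma(w',t)$. Each coordinate of $s_\rho-s_{\rho/2}$ then has at most $C\rho^{-1-\kappa}$ monotone pieces. A real function $g$ with $N$ monotone pieces satisfies $\operatorname{Var}g\le4N\|g\|_\infty$, jumps included. Hence $\operatorname{Var}(s_\rho-s_{\rho/2})\le C\rho^{\zeta\nu}$. Summing over $\rho,\rho/2,\dots$ and using the lower semicontinuity of the variation, we get

$$
\operatorname{Var}(s-s_\rho)\le C\rho^{\zeta\nu}.
$$

For fixed $\rho$, this and (5) yield $\operatorname{Var}s\le C$. So (6) needs proof only when $\|s-\tilde s\|_\infty$ is small.

The same count of pieces applies to $s_\rho-\tilde s_\rho$. Thus

$$
\operatorname{Var}(s-\tilde s)\le C\rho^{-1-\kappa}\bigl(\rho^\zeta+\|s-\tilde s\|_\infty\bigr),
$$

and the choice $\rho^\zeta=\|s-\tilde s\|_\infty$ gives (6).

The paths $t\mapsto s((1-h)t)$ and $t\mapsto s(h+(1-h)t)$ are admissible with the same constant. By (5) and (6), the function $u=s(\cdot+h)-s$ has variation at most $Ch^{\alpha\nu}$ on $[0,1-h]$. On a cell $[t,t+2h]$ of the coarser grid, the integral of $|D_h-D_{2h}|$ equals $|u(t+h)-u(t)|$. Summation proves (7).

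It follows that the interpolants converge in $W^{1,1}$. Their uniform limit is $s$, which gives the remaining assertions. ∎

## 4. The sharp exponent of integrability

Put $d=1/\alpha$ and $p_*=d/(d-1)=1/(1-\alpha)$, so that $1<d<k$. Fix $\eta\in(0,1/2)$. We consider pairs

$$
h=2^{-j},\qquad h<\varepsilon\le C_0h^\alpha,\tag{8}
$$

where $C_0$ is twice the constant in (5). A point $t\in h\mathbb Z\cap[h,1-h]$ is called an *$(\varepsilon,h)$-bend* if

$$
|s(t\pm h)-s(t)|\le\varepsilon,\qquad |s(t+h)-2s(t)+s(t-h)|\ge\eta\varepsilon .
$$

Define $\tau=c\varepsilon^d$ by the equation $H(2\tau)^\alpha=\eta\varepsilon/16$.

A bend may be far smaller than the error in Lemma 1, so a single Taylor polynomial need not detect it. We therefore consider all nearby polynomials at once.

**LEMMA 3** *There is a constant $\rho_1>0$ such that, for $\varepsilon\le\rho\le\rho_1$, the $(\varepsilon,h)$-bends in any $\rho$-interval $I$ can be covered by at most $C$ subintervals of length at most $Ch(1+\rho^k/\tau)$.*

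*Proof.* Fix $t_0\in I$, and put

$$
Y=\{y\mid|y-s(t_0)|\le2\rho\},\qquad U=[t_0-2\rho,t_0+2\rho]\times Y.
$$

For polynomial maps $\pi$ of degree less than $k$, write $\|\pi\|=\max_U|\pi|$. Fix one of the $2m$ signed coordinate vectors $e$. Let $X$ be the set of $t\in I$ for which there are such a $\pi$ and points $y_{-1},y_0,y_1\in Y$ satisfying

1. $\|\pi-P_{t_0}\|\le2H(3\rho)^k$;
2. $|y_0-y_{-1}|\le\varepsilon$ and $\langle e,y_1-2y_0+y_{-1}\rangle\ge\eta\varepsilon$;
3. $d_\Sigma(\pi(t+ih,y_i))\le\tau$ for $i=-1,0,1$;
4. for $i=-1,0,1$, every $y\in Y$ with $d_\Sigma(\pi(t+ih,y))\le2\tau$ satisfies $|y-y_i|\le\eta\varepsilon/4$.

*Every bend $t\in I$ belongs to $X$ for some $e$.* Take $\pi=P_t$ and $y_i=s(t+ih)$, and assume $5\rho_1\le1/H$. Condition 1 follows from (A2), and condition 2 from the definition of a bend. Since $k>d$, we have $H\varepsilon^k\le\tau$ when $\rho_1$ is small. This gives condition 3.

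For $y$ as in condition 4, put $z=|y-y_i|\le4\rho$. By (A1) and (A2),

$$
z\le H\bigl(2\tau+H(z+\varepsilon)^k\bigr)^\alpha\le\frac{\eta\varepsilon}{16}+H^{1+\alpha}(z+\varepsilon)^\zeta.
$$

Choose $\rho_1$ so that $H^{1+\alpha}(5\rho_1)^{\zeta-1}\le\eta/16$. The last term is then at most $\eta(z+\varepsilon)/16$, whence $z\le\eta\varepsilon/4$.

*The set $X$ consists of a few short intervals.* Regard the endpoints of $I$, the coefficients of $P_{t_0}$ and all numbers occurring in the definition of $X$ as free parameters. By (S1), we can select witnesses $\pi_t,y_i(t)$ semialgebraically in $t\in X$ and in these parameters.

Expand $\pi_t-P_{t_0}$ in variables centered at $(t_0,s(t_0))$ and divided by $\rho$. By condition 1 and the equivalence of norms, its coefficients are bounded by $C\rho^k$. By (S2), $X$ splits into at most $C$ intervals on which all these coefficients are monotone.

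Let $t,t+h,\dots,t+Lh$ lie in one of these intervals. Call a step from $t'$ to $t'+h$ *long* if $\|\pi_{t'+h}-\pi_{t'}\|>\tau$, and *short* otherwise. Monotonicity of the coefficients bounds the number of long steps by $C\rho^k/\tau$.

For a short step, condition 3 at $t'+h$ and condition 4 at $t'$ give

$$
|y_{-1}(t'+h)-y_0(t')|\le\eta\varepsilon/4,\qquad |y_0(t'+h)-y_1(t')|\le\eta\varepsilon/4.
$$

Put $a(t')=\langle e,y_0(t')-y_{-1}(t')\rangle$. By condition 2, $|a|\le\varepsilon$, and every short step increases $a$ by at least $\eta\varepsilon/2$. Hence there are at most $4/\eta$ consecutive short steps. We conclude that $L\le C(1+\rho^k/\tau)$, which bounds the length of the interval. ∎

The next lemma turns any known integrability of $s'$ into a better bound on the number of bends. Put

$$
\beta:=1+\frac{1-d/k}{d-1}>1.
$$

**LEMMA 4** *Suppose that $\|s'\|_p\le C$ for some $p\in[1,p_*)$, and let $p_1=\min\{p_*,\beta p\}$. For every $\kappa>0$ and every pair (8), the number $B(\varepsilon,h)$ of bends satisfies*

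$$
hB(\varepsilon,h)\le Ch^{-\kappa}(h/\varepsilon)^{p_1}.\tag{9}
$$

*Proof.* We may assume that $h$ is small. Put $\gamma=1-1/p$, $b=\tau/h$, and

$$
M=h^{-\kappa}\max\Bigl\{b^{-1/(k-1)},\ h^{-1}\bigl(h/\tau^{1/k}\bigr)^p\Bigr\}.
$$

By (8), $b\le C$, and so $M\ge ch^{-\kappa}\ge1$. We claim that $B(\varepsilon,h)\le CM$. This is trivial if $Mh\ge1$, so assume $Mh<1$.

Suppose that the bends are covered by at most $CM$ disjoint subintervals of $[0,1]$ of total length at most $C\mu$, where $Mh\le\mu\le1$. Initially this holds with $\mu=1$. By Hölder's inequality, the graph of $s$ over these intervals has length at most $C\mu^\gamma$. We can therefore cut them into at most $CM$ $\rho$-intervals, where

$$
\rho=\max\{\mu^\gamma/M,\ \varepsilon\}.
$$

For small $h$ we have $\rho\le\rho_1$ and $\varepsilon^k\le\tau$. Lemma 3 now gives a new cover by at most $CM$ intervals, of total length at most

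$$
C\bigl(Mh+A(\mu)\mu\bigr),\qquad A(\mu):=M^{1-k}\mu^{\gamma k-1}/b .
$$

The two terms in the definition of $M$ ensure that

$$
A(1)\le h^{\kappa(k-1)},\qquad A(Mh)=\Bigl((Mh)^{-1/p}\,h/\tau^{1/k}\Bigr)^k\le h^{\kappa k/p}.
$$

Since $A$ is monotone, $A\le h^{\kappa'}$ on $[Mh,1]$, where $\kappa'=\kappa\min\{k-1,k/p\}$.

Thus, at the cost of enlarging the constants, we may replace $\mu$ by $\max\{Mh,h^{\kappa'}\mu\}$. After $\lceil1/\kappa'\rceil$ repetitions we reach $\mu=Mh$. This number of repetitions does not depend on $h$ or $\varepsilon$. The final cover contains at most $CM$ grid points, which proves the claim.

It remains to estimate $Mh$. Put $\lambda=\varepsilon/h>1$, so that $b=c\lambda^dh^{d-1}=c\lambda\varepsilon^{d-1}$. From $b\le C$ and $k>d$ we get

$$
hb^{-1/(k-1)}\le Chb^{-1/(d-1)}\le C\lambda^{-p_*}.
$$

Also $\varepsilon\le C\lambda^{-1/(d-1)}$, and therefore

$$
h/\tau^{1/k}\le C\lambda^{-1}\varepsilon^{1-d/k}\le C\lambda^{-\beta}.
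$$

These two bounds give (9). ∎

**PROPOSITION 3** *Every admissible path satisfies $\|s'\|_p\le C$ for all $1\le p<p_*$.*

*Proof.* The case $p=1$ is contained in Proposition 2. Assume the bound for some $p<p_*$. We prove it for every exponent below $p_1=\min\{p_*,\beta p\}$. Since $\beta>1$, finitely many such steps reach any prescribed exponent below $p_*$.

Given $\kappa>0$, choose $\eta$ with $(1-\eta)^{-p_1}\le2^\kappa$. Consider a cell $[t-h,t+h]$ of the grid with step $2h$, and put $a=\max_\pm|s(t\pm h)-s(t)|$.

If $a\le h$, then $|D_h|\le1$ on the cell. Otherwise, take the power of two $\varepsilon$ with $\varepsilon/2<a\le\varepsilon$. It satisfies (8). If $t$ is an $(\varepsilon,h)$-bend, we use $|D_h|\le\varepsilon/h$. If it is not, the two increments differ by less than $2\eta a$. Their average then has norm at least $(1-\eta)a$, so $|D_h|\le(1-\eta)^{-1}|D_{2h}|$ on the cell.

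Summing over all cells gives

$$
\|D_h\|_{p_1}^{p_1}\le2^\kappa\|D_{2h}\|_{p_1}^{p_1}+1+\sum_\varepsilon2hB(\varepsilon,h)(\varepsilon/h)^{p_1}.
$$

The sum has $O(\log(1/h))$ terms, so by (9) it is at most $Ch^{-2\kappa}$. Induction over the dyadic scales yields $\|D_h\|_{p_1}^{p_1}\le Ch^{-2\kappa}$.

For $1<r<p_1$, write $1/r=\vartheta+(1-\vartheta)/p_1$ with $\vartheta\in(0,1)$. Interpolation with (7) gives

$$
\|D_h-D_{2h}\|_r\le Ch^{\alpha\nu\vartheta-2\kappa}.
$$

For $\kappa$ small enough, this is summable over $h=2^{-j}$. Hence $\|s'\|_r\le C$. ∎

The proof of Theorem 1 is now complete.

## 5. Exact penalization under the Hölder ImP-hypothesis

We return to Euclidean norms and to problem (1). Let $f$ be continuously differentiable, $\omega$ nonempty, compact and convex, and $\Xi$ nonempty, closed and convex. Assume that $S=\{s\}$ on an open set $\mathcal P\supset\omega+\mathbb B$, and that $(\Phi,s)$ is admissible there with $k>1/\alpha$. Constants may now depend on the problem.

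Following Outrata and Červinka (2009), we minimize over $\omega$ the function

$$
\theta(x)=f(x,s(x))+R\,d_\Xi(s(x)).
$$

Suppose that their perturbation map $M$ is calm at a local solution. Then the distance from nearby points $(x,s(x))$, $x\in\omega$, to the feasible set is at most a multiple of $d_\Xi(s(x))$. The penalty is therefore locally exact for large $R$. This known argument does not require $s$ to be Lipschitz.

With $y=s(x)$, their rule for computing a subgradient takes the form

$$
g(x)=\nabla_xf(x,y)+\nabla s(x)^\top\bigl(\nabla_yf(x,y)+R\xi\bigr),\qquad
\xi=\begin{cases}\dfrac{y-P_\Xi(y)}{d_\Xi(y)},&y\notin\Xi,\\[4pt] 0,&y\in\Xi.\end{cases}\tag{10}
$$

By Theorem 1, $g$ is defined almost everywhere and is the weak gradient of $\theta$. Indeed, $\theta$ is absolutely continuous on segments. Where $y\notin\Xi$, the ordinary chain rule applies to its partial derivatives. Where $y\in\Xi$, the function $d_\Xi\circ s$ has a minimum, so its partial derivatives vanish whenever they exist.

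**REMARK 2** Let $Q=N_\Gamma$ with $\Gamma$ polyhedral, and let $\nabla_xF$ be surjective along the graph of $s$. Then (10) requires only the usual linear adjoint equation.

To see this, take a face of $\Gamma$ with direction space $L$. Near the relevant points of the graph, the equation $P_LF(x,y)=0$, with $y$ in the affine hull of the face, defines an $n$-dimensional $C^1$ manifold. Apply Sard's theorem to its projection onto $x$. For almost every $x$ with $s(x)$ in the relative interior of the face, $P_L\nabla_yF|_L$ is nonsingular. For almost all these $x$ we also have $\partial_is\in L$ and $P_L(\partial_{x_i}F+\nabla_yF\,\partial_is)=0$. Thus $\nabla s^\top w=-\nabla_xF^\top b$, where $b\in L$ is the unique solution of $P_L(\nabla_yF^\top b-w)=0$.

We use (10) in a standard sampling scheme, in the spirit of Ermoliev, Norkin and Wets (1995). Fix a smooth probability density $\chi$ supported in $\mathbb B$, tolerances $\delta,\epsilon\in(0,1]$, a radius $r$ and a sample size $N$. Starting from $x_0\in\omega$, repeat the following steps.

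1. Draw $z_1,\dots,z_N$ independently from $\chi$, and put $\bar g_j=N^{-1}\sum_ig(x_j+\delta z_i)$.
2. Let $x_{j+1}$ minimize $\langle\bar g_j,\cdot\rangle$ over $\omega\cap(x_j+r\mathbb B)$.
3. If $\langle\bar g_j,x_j-x_{j+1}\rangle\le\epsilon r$, stop and return $\bar x=x_{j+1}$.

**THEOREM 3** *Under the assumptions of this section, let $1<p\le2$ and $p<1/(1-\alpha)$. For a sufficiently large $C_1$, independent of $\delta$ and $\epsilon$, choose*

$$
r=\epsilon\delta^{2-\alpha}/C_1,\qquad N=\bigl\lceil C_1(\delta\epsilon^p)^{-1/(p-1)}\bigr\rceil .
$$

*Then the expected number of iterations is at most $C\delta^{\alpha-2}\epsilon^{-2}$, and almost surely*

$$
\operatorname{dist}\Bigl(0,\ \operatorname{conv}\{g(x)\mid x\in\mathcal P,\ |x-\bar x|\le2\delta\}+N_\omega(\bar x)\Bigr)\le\epsilon.\tag{11}
$$

Condition (11) is approximate stationarity of the penalized problem in the sense of Goldstein (1977).

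*Proof.* Put $\theta_\delta(x)=\int\theta(x+\delta z)\chi(z)\,dz$. Since $\theta$ is $\alpha$-Hölder and $\int\nabla^2\chi=0$, the Hessian of $\theta_\delta$ is bounded on $\omega$ by $L=C\delta^{\alpha-2}$. Since $g$ is the weak gradient of $\theta$, the error $e_j=\bar g_j-\nabla\theta_\delta(x_j)$ has conditional mean zero.

Theorem 1(i) and Fubini's theorem give $\int_{x+\delta\mathbb B}|g|^p\le C\delta^{n-1}$ for $x\in\omega$. Hence $\mathbb E|g(x+\delta z)|^p\le C/\delta$. For independent centered real random variables and $1\le p\le2$, von Bahr and Esseen (1965) proved that $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$. Applying this to each coordinate, conditionally on the past, we get

$$
\mathbb E|e_j|^p\le CN^{1-p}/\delta.
$$

For large $C_1$ we thus have $\mathbb E|e_j|\le\epsilon/4$, $Lr\le\epsilon/2$ and $r\le\delta$.

In every iteration except the last,

$$
\theta_\delta(x_{j+1})\le\theta_\delta(x_j)-\epsilon r+r|e_j|+\epsilon r/4.
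$$

In the last iteration the same holds without the term $-\epsilon r$. Let $J$ be the number of iterations, truncated at an arbitrary fixed level, and let $\Delta$ be the oscillation of $\theta$ on $\omega+\mathbb B$. Summing and taking expectations gives $-\Delta\le\epsilon r-(\epsilon r/2)\mathbb EJ$. Therefore $\mathbb EJ\le2+2\Delta/(\epsilon r)$, and the truncation can be removed.

At termination, the optimality condition in step 2 reads

$$
\bar g_j+v+t(\bar x-x_j)/r=0,
$$

where $v\in N_\omega(\bar x)$, $t\ge0$, and $t=0$ unless $|\bar x-x_j|=r$. Hence $\epsilon r\ge\langle\bar g_j,x_j-\bar x\rangle\ge tr$, and $|\bar g_j+v|\le\epsilon$. All sample points lie within $\delta+r\le2\delta$ of $\bar x$, which proves (11). ∎

Theorem 1(ii) also justifies computing sensitivities from a regularized equilibrium.

**EXAMPLE 4** Let $\Gamma$ be compact, convex and semialgebraic, let $\mathcal P$ be bounded and open, and let $F$ be of class $C^k$. Assume that, for some $1<d<k$,

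$$
\langle F(x,y)-F(x,y'),y-y'\rangle\ge c|y-y'|^{d+1}\qquad(x\in\mathcal P,\ y,y'\in\Gamma).
$$

For $\mu\in[0,1]$, let $s_\mu(x)$ solve $0\in F(x,y)+\mu y+N_\Gamma(y)$. For $\mu>0$ this problem is strongly monotone, so the classical ImP-hypothesis holds.

If $v\in F(x,y)+\mu y+N_\Gamma(y)$, monotonicity gives $c|y-s_\mu(x)|^d\le|v|$. As in Proposition 1(b), all these pairs are therefore admissible with $\alpha=1/d$ and a common constant. The same bound gives $|s_\mu-s_0|\le C\mu^{1/d}$. Hence, on compact convex sets $\mathcal K\subset\mathcal P$,

$$
\int_{\mathcal K}|\nabla s_\mu-\nabla s_0|\le C\mu^\kappa\qquad\text{for every }0<\kappa<\frac1d-\frac1k.
$$

## Conclusion

For equilibria with a semialgebraic multivalued part, an $\alpha$-Hölder localization that satisfies one of the conditions of Proposition 1 is a Sobolev map once the data have smoothness greater than $1/\alpha$. Its derivative is locally integrable to every power below $1/(1-\alpha)$. Sampled gradients of the penalized objective are then unbiased for its mollification, which gives an implicit programming method without Lipschitz continuity.

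We have not settled the case $k=1/\alpha$ or the behavior of deterministic bundle methods. Nor have we removed the qualification condition on the singular subdifferential that Outrata and Červinka (2009) indicate for pointwise optimality conditions.
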